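# A Global View of Newton's Method on the Entropic Dual of a Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what Newton's method does, far from the solution and with no line search, damping or regularization, on the optimality equations of Fang's unconstrained dual of a linear program in Karmarkar's standard form. Assuming full row rank and an interior point, we show that every orbit is bounded. If the cost vector is generic and the perturbation parameter $\mu$ is small enough, the method converges from every starting point. For a primal and dual nondegenerate program and small $\mu$, the number of steps before quadratic convergence equals the initial dual gap divided by $\mu$, up to an additive constant depending only on the constraint matrix. On one fixed degenerate program, the method has a cycle for every $\mu>0$.

## 1 Introduction

Fang [8] showed that an entropic perturbation with parameter $\mu$ turns a linear program in Karmarkar's standard form into an unconstrained convex program. He closed by proposing Newton's method for its optimality equations, and recorded its local quadratic convergence. Later work obtained global convergence for functions of this kind by changing the step, through curved searches [9, 14], box constraints [1, 4] or gradient regularization [6, 10]. The path of minimizers as $\mu\to0$ is also well understood [5, 16]. We know of no global result for the unmodified iteration.

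In this paper we ask whether any safeguard is needed. The answer resembles the one for the simplex method: for small $\mu$, failure requires the data to be close to degenerate. Assuming full row rank and an interior point, we prove the following.

- The iterates are always bounded (Theorem 1).
- Let the cost vector lie outside an explicit finite union of proper subspaces. If $\mu$ is below a threshold proportional to its distance from that union, the iteration converges from every starting point (Theorem 2).
- If the linear dual is nondegenerate and $\mu$ is small, the dual bound rises by $\mu$ per step until it is nearly optimal. The total error in this law is at most a constant times $\mu$, uniformly in the starting point (Theorem 3).
- The iteration can cycle beside a degenerate nonoptimal vertex, however small $\mu$ is (Theorem 4).

Section 2 describes one Newton step, and Section 3 analyzes the largest exponential terms. Section 4 proves global convergence, and Section 5 counts the steps. Section 6 gives two examples, and Section 7 contains final remarks.

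## 2 Full Newton Steps

Let $A$ be an $m\times n$ matrix with columns $a_j$, where $1\le m<n$. Let $N=\{1,\dots,n\}$, and let $\mathbf 1$ be the vector of ones. Consider

$$\text{(P)}\quad \min\ c^Tx\quad\text{s.t. } Ax=0,\ \mathbf 1^Tx=1,\ x\ge0,$$

$$\text{(D)}\quad \max\ w\quad\text{s.t. } a_j^Tz+w\le c_j,\ \ j\in N,$$

with common optimal value $w^*$. Throughout, **$A$ has rank $m$ and (P) has a feasible solution $x>0$**. We write $\|\cdot\|$ for the maximum norm. Constants in $O(\cdot)$ are absolute.

For $z\in\mathbb R^m$ and $\mu>0$, put

$$s=(A^Tz-c)/\mu,\qquad v_j=e^{s_j},\qquad F=\sum_j v_j,\qquad M=\max_j s_j .$$

Thus $e^M\le F\le ne^M$. The point $z$ yields the dual bound

$$w(z)=\min_j\,(c_j-a_j^Tz)=-\mu M\le w^* .$$

Fang's dual program minimizes $\mu\log F$. By our assumptions, $F$ is strictly convex in $z$ and has compact sublevel sets. Its minimizer $z^*$ is the unique solution of $Av=0$. At $z^*$ the vector $x=v/F$ is feasible for (P). Since $\log F-x^Ts$ is the entropy of $x$,

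$$w^*-w(z^*)\le c^Tx-w(z^*)=\mu(M-x^Ts)\le\mu\log n. \tag{1}$$

With $D=\operatorname{diag}(v)$, Newton's method for $Av=0$ is

$$z^+=z-\mu\,(ADA^T)^{-1}Av . \tag{2}$$

This is the iteration proposed in [8, Section 6]. A superscript $+$ refers to the next iterate. Iteration numbers appear as superscripts on vectors and as subscripts on scalars.

An *elementary vector* of a subspace is a nonzero vector of minimal support. Every vector $u$ of a subspace has a *conformal decomposition* [11]: it is a sum of pairwise nonparallel elementary vectors whose nonzero components have the same signs as the corresponding components of $u$.

Let $\kappa$ be the least number, not smaller than $n$, such that for every elementary vector $g$ of $\ker A$ and every $I\subseteq N$,

$$\sum_{j\in I}g_j\ne0\quad\Longrightarrow\quad\Big|\sum_{j\in I}g_j\Big|\ge\|g\|_1/\kappa . \tag{3}$$

This is a variant of the circuit imbalance measures surveyed in [7]. If $A$ is integral with subdeterminants at most $\Delta$ in absolute value, Cramer's rule gives $\kappa\le n\Delta$.

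We begin with three observations on a single step.

**Observation 1:** Put $P=A^T(ADA^T)^{-1}AD$. Then

$$s^+=s+\delta,\qquad \delta=-P\mathbf 1 .$$

Define $r=\mathbf 1+\delta$ and $y=Dr$. The Newton equation says precisely that $Ay=0$.

By Cramer's rule and the Cauchy–Binet formula, $P$ is a convex combination of the maps $u\mapsto A^T(A_B^T)^{-1}u_B$, taken over the bases $B$ of $A$. This fact is classical [2], as is the resulting uniform boundedness of $P$ [12, 13]. Applying (3) to fundamental circuits gives $\|A_B^{-1}a_j\|_1\le\kappa-1$ for all $j$. Hence

$$\|P\|\le\kappa-1,\qquad\|\delta\|\le\kappa-1,\qquad\|r\|\le\kappa . \tag{4}$$

**Observation 2:** We have $v_j^+=e^{-1}v_je^{r_j}$, and so

$$v_j^+\le e^{-1}v_j+e^\kappa\max\{y_j,0\}. \tag{5}$$

Since $y^T\delta=0$, the number $G=\mathbf 1^Ty$ equals $\sum_jv_jr_j^2\ge0$. Using $1+t\le e^t\le1+t+(e^\kappa-1)t^2$ for $|t|\le\kappa$, we obtain

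$$e^{-1}F\le F^+\le e^{-1}(F+e^\kappa G). \tag{6}$$

**Observation 3:** Put $u_j=e^{-\delta_j}(1+\delta_j)$. Then $y=D^+u$, so $P^+u=0$ and $\delta^+=-P^+(\mathbf 1-u)$. If $\|\delta\|\le1$, then

$$|1-u_j|=\Big|\int_0^{\delta_j}te^{-t}\,dt\Big|\le\delta_j^2,$$

and hence $\|\delta^+\|\le\kappa\|\delta\|^2$.

Let $k^*$ be the first $k$ with $\|\delta^k\|\le1/(2\kappa)$. If $k^*$ is finite, then $\kappa\|\delta^{k^*+i}\|\le2^{-2^i}$ for all $i\ge0$. The iterates then converge to a point where $\delta=0$, which must be $z^*$, and

$$\|A^T(z^{k^*+i}-z^*)\|\le\mu\,2^{-2^i}. \tag{7}$$

Thus $k^*$ counts the steps before quadratic convergence.

We next bound $G$. Let $\Lambda$ be the finite set of elementary vectors $\lambda$ of $\ker A$ with $\mathbf 1^T\lambda=1$. By (3), $\|\lambda\|_1\le\kappa$, and $|\lambda_j|\ge1/\kappa$ on the support of $\lambda$.

In a conformal decomposition of $y$, each term either has zero sum or equals $\theta\lambda$ with $\lambda\in\Lambda$. In the second case $|\theta\lambda_j|\le|y_j|\le\kappa v_j$. Therefore

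$$G\le\kappa^2\sum_{\lambda\in\Lambda}\ \min_{j\in\operatorname{supp}\lambda}v_j .$$

Moreover,

$$\frac{|c^T\lambda-w(z)|}{\mu}=\Big|\sum_j\lambda_j(M-s_j)\Big|\le\kappa\Big(M-\min_{j\in\operatorname{supp}\lambda}s_j\Big).$$

Combining these estimates with (6) gives

$$\log F-1\ \le\ \log F^+\ \le\ \log F-1+\kappa^2e^\kappa\sum_{\lambda\in\Lambda}\exp\Big(-\frac{|w(z)-c^T\lambda|}{\kappa\mu}\Big). \tag{8}$$

So a step lowers $\log F$ by almost exactly one, unless $w(z)$ is close to the cost of a basic solution of (P), feasible or not.

Since $w(z)\le-\mu\log(F/n)$, there is a level $F'$, depending on $A$, $c$ and $\mu$, above which the last term of (8) is at most $1/2$. If $F>F'$, then $F^+\le e^{-1/2}F$. If $F\le F'$, then $F^+\le e^\kappa F'$ by (4). This proves our first result.

**Theorem 1:** *For every $c$ and $\mu>0$, there is a compact set that every orbit of (2) eventually enters and never leaves.*

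## 3 The Leading Layer

For small $\mu$ the terms $v_j$ separate into layers of very different sizes, a picture familiar from [5, 15]. We study the largest terms outside a set $S$ of indices whose components have almost stopped moving. We show that these terms descend, and that some of them then stop moving as well.

Fix $S\subsetneq N$, and put

$$J=N\setminus S,\qquad W=\{g_J: Ag=0\},\qquad Q=\{x\in W: x\ge0,\ \mathbf 1^Tx=1\}.$$

The polytope $Q$ is nonempty, and its vertices are elementary vectors of $W$.

Every elementary vector $u$ of $W$ is the restriction of an elementary vector $g$ of $\ker A$. Indeed, extend $u$ to a vector of $\ker A$ and decompose it conformally. Some term has a nonzero restriction to $J$, and that restriction is parallel to $u$. Thus (3) gives $\|u\|_1\le\kappa|u_j|$ for $j\in\operatorname{supp}u$.

If an elementary vector $\lambda$ of $W$ has $\mathbf 1^T\lambda=1$, its extension satisfies $\|g\|_1\le\kappa$ and $g^T\delta=0$. Hence

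$$\|\lambda\|_1\le\kappa,\qquad|\lambda_j|\ge1/\kappa\ \text{ on }\operatorname{supp}\lambda,\qquad|\lambda^T\delta_J|\le\kappa\|\delta_S\|, \tag{9}$$

where $\|\delta_\emptyset\|=0$. Define

$$\bar M=\max_{j\in J}s_j,\qquad\bar F=\sum_{j\in J}v_j,\qquad\ell=\max_{x\in Q}x^Ts_J,\qquad\Phi=\bar Fe^{-\ell}\ge1 .$$

By (9), $|\ell^+-\ell|\le\kappa\|\delta_S\|$. When $S=\emptyset$, the polytope $Q$ is the feasible region of (P), and $\ell=-w^*/\mu$.

Let $T_R(s)=\{j\in J:s_j\ge\bar M-R\}$. Call $s$ *$R$-regular* if no nonzero vector of $W$ with support in $T_R(s)$ has zero sum. This property persists when $R$ is decreased.

Suppose $s$ is $R$-regular, and let $T=T_R(s)$. The vectors of $W$ supported in $T$ are then the multiples of a single vector $\lambda$. Either $\lambda=0$, or $\lambda$ is elementary and is normalized by $\mathbf 1^T\lambda=1$. With this $T$ and $\lambda$, the vector $y_J\in W$ of *any* iterate can be written as

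$$y_J=\theta\lambda+b,\qquad|\theta|\le\kappa^2v_j\ \ (j\in\operatorname{supp}\lambda),\qquad\|b\|_1\le\kappa^3\max_{j\in J\setminus T}v_j . \tag{10}$$

To see this, decompose $y_J$ conformally, and let $\theta\lambda$ be the part supported in $T$. Then $|\theta\lambda_j|\le|y_j|\le\kappa v_j$. Every other term $u$ satisfies $\|u\|_1\le\kappa\|u_{J\setminus T}\|_1$. Therefore $\|b\|_1\le\kappa\|y_{J\setminus T}\|_1$, which gives the last bound in (10).

### Descent

Let $\tau\ge2$ be an integer, and suppose that $R\ge\tau\kappa+\tau$ and $\tau\kappa\eta\le1/2$. Consider $\tau$ steps, numbered from $0$, such that $s^0$ is $R$-regular and every $\|\delta^k_S\|\le\eta$. Take $T$ and $\lambda$ from $s^0$. We write $X\lesssim Y$ for $X\le e^{O(\kappa)}Y$.

Throughout these steps $|\ell_k-\ell_0|\le1/2$. By (4), $v^k_j\le e^{-\tau}\bar F_0$ for $j\in J\setminus T$. Hence $\|b^k\|_1\lesssim e^{-\tau}\bar F_0$ in (10). We claim that

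$$\|y^k_J\|_1\lesssim e^{-k}\bar F_0+e^{\ell_0},\qquad0\le k<\tau. \tag{11}$$

This is clear if $\lambda=0$. If $\lambda$ is nonzero and nonnegative, then $\lambda\in Q$. Some $j$ in its support therefore has $s_j^k\le\ell_k$, and (10) gives $|\theta_k|\lesssim e^{\ell_0}$.

In the remaining case, $\lambda_i<0$ for some $i$. By (9), $\lambda^Tr_J^k=1+\lambda^T\delta^k_J\ge1/2$. Also,

$$0\le\sum_{j\in J}v^k_j(r^k_j)^2=\theta_k\,\lambda^Tr^k_J+(b^k)^Tr^k_J .$$

Thus $\theta_k\ge-2\kappa\|b^k\|_1$, and so $\max\{y^k_i,0\}\lesssim e^{-\tau}\bar F_0$. Iterating (5) gives $v_i^k\lesssim e^{-k}\bar F_0$. Since $|\theta_k|\le\kappa^2v_i^k$, claim (11) follows. This case is the analogue of dropping a constraint with a negative multiplier.

Now sum (5) over $J$, insert (11), and iterate. For an absolute constant $C_0$,

$$\Phi_k\le e^{C_0\kappa}\big((k+1)e^{-k}\Phi_0+1\big),\qquad0\le k\le\tau. \tag{12}$$

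Choose $\tau=O(\kappa)$ so that $e^{C_0\kappa}(\tau+1)e^{-\tau}\le e^{-\tau/2}$. Then $\Phi_\tau\le e^{-\tau/2}\Phi_0+e^{C_0\kappa}$.

If the hypotheses hold at all later steps, repetition gives $\Phi_{i\tau}\le e^{-i\tau/2}\Phi_0+2e^{C_0\kappa}$. Applying (12) to the remaining steps gives $\Phi_k\lesssim e^{-k/2}\Phi_0+1$ for all $k$. The conditions on $R$ and $\eta$ hold when $R$ and $1/\eta$ are a large absolute multiple of $\kappa^2$. We have proved the following.

**Lemma 1:** *There is an absolute constant $C_1\ge1$ with this property. Suppose that, for all $k\ge k_0$, the vector $s^k$ is $C_1\kappa^2$-regular and $\|\delta^k_S\|\le1/(C_1\kappa^2)$. Then*

$$\log\Phi_k\le\max\Big\{\log\Phi_{k'}-\frac{k-k'}2,\ 0\Big\}+C_1\kappa\qquad(k\ge k'\ge k_0).$$

### Settling

Now let $R\ge(C_1+1)\kappa^2$. Suppose that, for all $k\ge k_0$, the vector $s^k$ is $R$-regular and $\|\delta_S^k\|\le e^{-R}$. By Lemma 1, $\log\Phi_k\le C_1\kappa$ once $k\ge k_0+2\log\Phi_{k_0}$. We consider only such $k$.

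Let $\lambda^k$ be a vertex of $Q$ attaining $\ell_k$. Then

$$\sum_j\lambda_j^k(\bar M_k-s^k_j)=\bar M_k-\ell_k\le C_1\kappa,$$

so (9) gives $\operatorname{supp}\lambda^k\subseteq T_{C_1\kappa^2}(s^k)$. One step changes the differences between components by at most $2\kappa\le\kappa^2$. Hence $\lambda^k$ and $\lambda^{k+1}$ are both supported in $T_R(s^{k+1})$, and regularity forces them to be equal. Call their common value $\lambda$, and its support $B$.

Let $\mathcal E$ denote any quantity bounded in absolute value by $e^{O(\kappa^2)-R}$. Apply (10) with $T=T_R(s^k)$, and drop the index $k$. For $j\in B$ we get

$$r_j=\theta\lambda_j/v_j+\mathcal E .$$

Put $H=\sum_{j\in B}\lambda_j^2/v_j$. Multiplying by $\lambda_j$, summing, and using (9) gives $\theta H=1+\mathcal E$.

Define $\rho_j=\lambda_j/(v_jH)$ for $j\in B$. Then

$$\sum_{j\in B}\lambda_j\rho_j=1,\qquad\kappa^{-1}e^{-C_1\kappa^2}\le\rho_j\le\kappa,\qquad\delta_j=\rho_j-1+\mathcal E. \tag{13}$$

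Let $\psi(t)=t-1-\log t$ and $h=(C_1+1)\kappa^2$, so that $0\le\psi(\rho_j)\le h$. We use the potential

$$\Psi=\sum_{j\in B}\lambda_j\psi(\rho_j)=-\sum_{j\in B}\lambda_j\log\rho_j .$$

The definition of $\rho$ gives $\rho_j^+=\rho_je^{-\delta_j}\big/\sum_{i\in B}\lambda_i\rho_ie^{-\delta_i}$. By (13), $\log(\rho_je^{-\delta_j})=-\psi(\rho_j)+\mathcal E$. Consequently,

$$\log\rho^+_j=-\psi(\rho_j)-\log Z+\mathcal E,\qquad Z=\sum_{i\in B}\lambda_ie^{-\psi(\rho_i)}. \tag{14}$$

Since $e^{-t}\le1-t/(2h)$ on $[0,h]$, we have $\log Z\le-\Psi/(2h)$. Averaging (14) with the weights $\lambda_j$ gives

$$\Psi^+=\Psi+\log Z+\mathcal E\le\Big(1-\frac1{2h}\Big)\Psi+\mathcal E .$$

As $\Psi\le h$, it follows that $\Psi=\mathcal E$ at all times after $\lceil2hR\rceil$ further steps.

At these times $\psi(\rho_j)\le\kappa\Psi=\mathcal E$, so (14) gives $\log\rho_j^+=\mathcal E$. Since $\rho_j^+\le\kappa$, we have $|\rho_j^+-1|\le\kappa|\log\rho_j^+|$. Thus $\delta_j^+=\mathcal E$ by (13). We record the conclusion.

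**Lemma 2:** *There is an absolute constant $C_2\ge C_1+1$ with this property. Let $R\ge C_2\kappa^2$. Suppose that, for all $k\ge k_0$, the vector $s^k$ is $R$-regular and $\|\delta^k_S\|\le e^{-R}$. Then there is a vertex $\lambda$ of $Q$, with support $B$, such that for all $k\ge k_0+2\log\Phi_{k_0}+C_2\kappa^2R$,*

$$\lambda^Ts^k_J=\ell_k,\qquad B\subseteq T_{C_2\kappa^2}(s^k),\qquad\|\delta^k_B\|\le e^{C_2\kappa^2-R}.$$

## 4 Global Convergence

The $m$ variables $z$ can normally create at most $m$ independent ties among the components of $c-A^Tz$. Accordingly, let

$$\Sigma=\{c:\ c-A^Tz\text{ has fewer than }n-m\text{ distinct components for some }z\}.$$

Let $L$ be the range of $A^T$. For a partition $\pi$ of $N$, let $U_\pi$ be the space of vectors that are constant on its blocks. Then $\Sigma$ is the union of the proper subspaces $L+U_\pi$ with $|\pi|<n-m$.

We call $c$ *generic* if $c\notin\Sigma$. We write $\gamma(c)$ for the distance from $c$ to $\Sigma$ in the maximum norm, with $\gamma(c)=\infty$ if $\Sigma$ is empty.

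**Observation 4:** If some nonzero $g\in\ker A$ has zero sum on every block of $\pi$, then $L+U_\pi\subseteq\Sigma$.

Indeed, let $c'\in L+U_\pi$. Merge blocks for as long as $c'$ remains in $L+U_\pi$, a space that stays orthogonal to $g$. Suppose the final partition admits a nonzero $d\in L\cap U_\pi$. Then $d$ is not constant, because it is orthogonal to a feasible $x>0$. Adding a suitable multiple of $d$ to the $U_\pi$-part of $c'$ would merge two more blocks. Hence $L\cap U_\pi=\{0\}$, and $m+|\pi|\le n-1$.

We now settle the layers one at a time. Put $R_i=(n+1-i)C_2\kappa^2$, and assume that $\gamma(c)>R_0\mu$. We construct disjoint nonempty sets $B_1,B_2,\dots$ and times $0=k_0\le k_1\le\cdots$. With $S_i=B_1\cup\dots\cup B_i$, they will satisfy the following for all $k\ge k_i$:

(a) $\|\delta^k_{S_i}\|\le e^{-R_i}$;

(b) within each of $B_1,\dots,B_i$, the components of $s^k$ differ by at most $R_0$;

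(c) the span of $\{a_j:j\in S_i\}$ is spanned by the differences $a_j-a_{j'}$ with $j$ and $j'$ in the same set $B_l$, $l\le i$.

These statements are trivial for $i=0$. Suppose they hold for $i$, and that $S=S_i\ne N$. We first show that $s^k$ is $R_i$-regular for every $k\ge k_i$.

If not, some nonzero $u\in W$ has zero sum and is supported in $T=T_{R_i}(s^k)$. The vector $\sum_ju_ja_j$ lies in the span described in (c). Hence $u$ extends to a vector $g\in\ker A$ that has zero sum on each of $B_1,\dots,B_i,T$ and vanishes elsewhere.

On each of these sets, replace the components of $s^k$ by their maximum, and call the result $s'$. By Observation 4, $c'=A^Tz^k-\mu s'$ belongs to $\Sigma$. But $\|c'-c\|\le R_0\mu$, a contradiction.

Lemma 2, with $R=R_i$, now supplies $\lambda$, its support $B_{i+1}$, and a time

$$k_{i+1}\le k_i+2\log\Phi_{k_i}+O(n\kappa^4) \tag{15}$$

from which (a) and (b) hold for $i+1$. For $j\in B_{i+1}$, write

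$$a_j=\sum_{j'}\lambda_{j'}(a_j-a_{j'})+\sum_{j'}\lambda_{j'}a_{j'} .$$

The last sum lies in the span of the columns in $S_i$, because $\lambda\in W$. This proves (c) for $i+1$.

For some $i\le n$ we reach $S_i=N$. Then $\|\delta^{k_i}\|\le e^{-C_2\kappa^2}\le1/(2\kappa)$, so $k^*\le k_i$.

It remains to bound $\log\Phi$ in (15). Every $j$ belongs to the support of some vertex $\lambda$ of the feasible region of (P). Therefore

$$(M-s_j)/\kappa\le M-\lambda^Ts=(c^T\lambda-w(z))/\mu\le(\|c\|-w(z))/\mu .$$

Lemma 1 with $S=\emptyset$ gives $F_k\le e^{C_1\kappa}F_0$, and so $w(z^k)\ge w(z^0)-O(\kappa\mu)$. For every $S$, it follows that

$$\log\Phi_k\le\log n+M_k-\min_js^k_j=O\big(\kappa(\|c\|-w(z^0))/\mu+\kappa^2\big).$$

Summing (15) proves our main result.

**Theorem 2:** *There is an absolute constant $C$ such that, if $\gamma(c)\ge Cn\kappa^2\mu$, then iteration (2) converges to $z^*$ from every $z^0\in\mathbb R^m$. It satisfies (7) with*

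$$k^*=O\Big(n\kappa\,\frac{\|c\|-w(z^0)}{\mu}+n^2\kappa^4\Big).$$

Three consequences are worth noting.

**Observation 5:** If $n=m+1$, then $\Sigma$ is empty. The iteration is then globally convergent for every $c$ and every $\mu$.

**Observation 6:** Let $A$ be the incidence matrix of a strongly connected digraph with $n$ arcs, with one row deleted. Then $\kappa=n$, problem (P) asks for a minimum mean cycle, and $F$ is the matrix balancing objective of [4]. Undamped Newton balancing therefore converges globally whenever $\gamma(c)\ge Cn^3\mu$.

**Observation 7:** As for the simplex method [3], degeneracy can be removed by perturbing the data. Given any $c$, draw $\tilde c$ uniformly from the cube $\|\tilde c-c\|\le\varepsilon$.

The probability that $\tilde c$ is within distance $t$ of a given hyperplane is at most $nt/\varepsilon$. To see this, condition on all coordinates except one where the normal vector is largest in absolute value.

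Hence, with probability at least $1-K\mu/\varepsilon$, where $K$ depends only on $A$, the iteration for $\tilde c$ converges from all starting points. By (1), its limit gives feasible solutions of the original (P) and (D) with duality gap at most $2\varepsilon+\mu\log n$.

## 5 The Number of Steps

For the dual bound alone, ordinary nondegeneracy suffices, and the progress can be found almost exactly.

Call (D) *nondegenerate* if its active constraints are linearly independent at every feasible point. Let $\gamma_0(c)$ be the distance from $c$ to the set of costs for which (D) is degenerate. That set is a finite union of polyhedral cones, and it lies in $\Sigma$ by Observation 4. Thus $\gamma_0(c)\ge\gamma(c)$, and $\gamma_0(c)>0$ exactly when (D) is nondegenerate.

The left inequality of (8) gives, for every instance,

$$w(z^k)\le w(z^0)+k\mu+\mu\log n. \tag{16}$$

If $k^*$ is finite, (1) and (7) give $w(z^{k^*})\ge w^*-\mu(1+\log n)$. Hence, again for every instance,

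$$k^*\ge\frac{w^*-w(z^0)}\mu-1-2\log n. \tag{17}$$

For the reverse inequalities, take $S=\emptyset$ and $R=2C_2\kappa^2$, and assume that $\gamma_0(c)>R\mu$.

Every iterate is then $R$-regular. Otherwise, raise the components of $s$ in $T_R(s)$ to $M$. This amounts to changing $c$ by at most $R\mu$, and it makes $(z,w(z))$ a feasible point with linearly dependent active constraints.

So Lemma 1 applies at all times. Let $k_1$ be the first index with $\log\Phi_{k_1}\le C_1\kappa$. For $k\ge k_1$, the lemma gives

$$0\le w^*-w(z^k)\le\mu\log\Phi_k\le2C_1\kappa\mu. \tag{18}$$

For $k'<k<k_1$, it gives $\log\Phi_k\le\log\Phi_{k'}-(k-k')/2+C_1\kappa$, and therefore

$$w(z^k)-w(z^{k'})\ge\mu\Big(\frac{k-k'}2-C_1\kappa-\log n\Big).$$

Thus an interval of length $\mu$ contains $w(z^k)$ for at most $O(\kappa)$ indices $k<k_1$. It follows that, for each $\lambda\in\Lambda$,

$$\sum_{k<k_1}\exp\Big(-\frac{|w(z^k)-c^T\lambda|}{\kappa\mu}\Big)=O(\kappa^2).$$

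Summing the right inequality of (8), we obtain

$$w(z^k)\ge w(z^0)+k\mu-K_0\mu\qquad(k\le k_1), \tag{19}$$

where $K_0=O(\kappa^4e^\kappa|\Lambda|)$. In particular, $k_1\le(w^*-w(z^0))/\mu+K_0$.

Since (D) is nondegenerate, (P) has a unique optimal solution. Suppose that it has $m+1$ positive components. In Lemma 2, applied from time $k_1$, the vertex $\lambda$ is this solution, so $B$ contains a basis of $A$. As $\delta^k\in L$, Observation 1 gives

$$\|\delta^k\|\le\kappa\|\delta^k_B\|\le\kappa e^{-C_2\kappa^2}\le1/(2\kappa)$$

after $O(\kappa^4)$ further steps. Hence $k^*\le k_1+O(\kappa^4)$. Together with (16)–(19), this proves the following.

**Theorem 3:** *There are an absolute constant $C$ and a constant $K$, depending only on $A$, with the following properties. If $\gamma_0(c)\ge C\kappa^2\mu$, then for every $z^0$ and every $k\ge0$,*

$$\big|\,w(z^k)-\min\{w(z^0)+k\mu,\ w^*\}\,\big|\le K\mu .$$

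*If, in addition, the optimal solution of (P) has $m+1$ positive components, then $z^k\to z^*$ and*

$$\Big|\,k^*-\frac{w^*-w(z^0)}\mu\,\Big|\le K .$$

## 6 Two Examples

First take the example of [8], with $A=(1,-1,0)$ and $c=(0,0,-1)^T$. Here

$$z^+=z-\mu\tanh(z/\mu),\qquad w(z)=-\max\{|z|,1\}.$$

For small $\mu$, the dual bound rises by about $\mu$ per step until it reaches $w^*=-1$. About $1/\mu$ further steps are then needed to bring $z$ from $\pm1$ to the quadratic region. The optimal solution $(0,0,1)$ has fewer than $m+1$ positive components, so the extra hypothesis in Theorem 3 cannot be omitted.

The choice of equations also matters. For the objective $\varphi(z)=\mu\log(2\cosh(z/\mu)+e^{1/\mu})$ itself, $|\varphi'|\to1$ and $z\varphi''\to0$ as $|z|\to\infty$. Newton's method applied to $\varphi$ therefore diverges from all distant starting points.

We next construct a cycle. Let $m=7$, index the rows modulo $7$, and let $u^0,\dots,u^6$ be the unit vectors. For $p\in\mathbb R^7$, define

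$$Y_l(p)=e^{p_l}(1+p_{l+1}-p_l),\qquad U(p)=\sum_lY_l(p),$$

$$V_i(p)=\sum_lY_l(p)(p_{l+i}-p_l),\qquad1\le i\le6 .$$

Adding $t\mathbf 1$ to $p$ multiplies $U$ and $V$ by $e^t$. Also,

$$U(p)+V_1(p)=\sum_le^{p_l}(1+p_{l+1}-p_l)^2>0. \tag{20}$$

The *block generated by $p$* consists of the seven cyclic shifts of $p$, used as columns of $A$ with a common cost $c_0$.

By Observation 1, iteration (2) sends $\mu u^k$ to $\mu u^{k+1}$ exactly when $Ay=0$, where $y$ is formed at $z=\mu u^k$ with $\delta=A^T(u^{k+1}-u^k)$. The block generated by $p$ contributes

$$e^{-c_0/\mu}\sum_lY_l(p)\,p_{l+i}$$

to row $k+i$ of $Ay$. Consider the differences of these rows and their sum. A family of blocks with a common cost contributes zero, for all $k$ and $\mu$, provided that its generators satisfy

$$\sum V(p)=0,\qquad\sum U(p)\,\mathbf 1^Tp=0. \tag{21}$$

We balance two kinds of blocks against each other.

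For the first, take $p_l=-l/2$, $0\le l\le6$. Then $Y_l=e^{-l/2}/2$ for $l\le5$, and $Y_6=4e^{-3}$, so $U(p)>0$. A direct calculation gives

$$V_i(p)=\frac{i(7-i)}2\Big(\frac1i\sum_{l\ge7-i}Y_l-\frac1{7-i}\sum_{l\le6-i}Y_l\Big).$$

The numbers $Y_0,\dots,Y_5$ decrease, and their mean $0.2012\ldots$ exceeds $Y_6=0.1991\ldots$. Hence every proper initial segment of $Y$ has a larger mean than the whole sequence. It follows that $d=-V(p)$ is a positive vector.

For the second, take $q=(0,-t_1,\dots,-t_6)$, where $t_1=\nu d_1$ and $|t_i-\nu d_i|\le1$ for $i\ge2$. As $\nu\to\infty$, uniformly on this cube,

$$V_i(q)=(t_1-1)t_i+\epsilon_i(t),\qquad\epsilon_i(t)\to0,\qquad U(q)=1-t_1+o(1).$$

The equations $V_i(q)=(d_i/d_1)V_1(q)$ can be written as

$$t_i=\nu d_i+\frac{(d_i/d_1)\epsilon_1(t)-\epsilon_i(t)}{t_1-1},\qquad2\le i\le6 .$$

For large $\nu$, the right side maps the cube continuously into itself. By Brouwer's theorem, there is a $q$ for which $V(q)$ is a positive multiple of $d$ and $U(q)<0$.

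Now subtract their means from $p$ and $q$, keeping the same names. For some $\sigma>0$,

$$V(p)+\sigma V(q)=0,\qquad U(p)>0>U(q).$$

By (20), $U(p)+\sigma U(q)>0$. Hence $\omega=-U(p)/(\sigma U(q))>1$.

For positive integers $n_1$ and $n_2$, put

$$\alpha=\frac{\log(\sigma n_1/n_2)}{\omega-1},\qquad\beta=\omega\alpha .$$

Take $n_1$ copies of the block generated by $p+\alpha\mathbf 1$, and $n_2$ copies of the block generated by $q+\beta\mathbf 1$. This family satisfies (21), because $n_2e^\beta=\sigma n_1e^\alpha$ and $\alpha U(p)+\beta\sigma U(q)=0$.

Let $A$ consist of two such families. In the first, choose $n_1/n_2$ so that $\alpha,\beta>0$, and assign cost $0$. In the second, choose it so that $\alpha,\beta<0$, and assign cost $1$. Both families satisfy (21), so the points $\mu u^k$ form a cycle for every $\mu$.

We check the standing assumptions. The columns of each block add up to a multiple of $\mathbf 1$, which is positive in the first family and negative in the second. Hence (P) has a feasible solution $x>0$. The differences of consecutive shifts of $p$ are the vectors $\frac72u^l-\frac12\mathbf 1$. Thus a block generated by $p+\alpha\mathbf 1$ already has rank $7$.

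Every column of the first family has a positive sum. Each feasible $x$ must therefore use the second family, and $w^*>0$. Every row of the first family contains a positive entry, so $w(\mu u^k)<0$.

Finally, all constraints of the first family, at least fourteen, are active at the feasible point $(z,w)=(0,0)$. They have rank $8$. Indeed, a pair $(z,w)$ annihilated by them satisfies $\alpha\mathbf 1^Tz+w=\beta\mathbf 1^Tz+w=0$. As $\alpha\ne\beta$, this gives $w=0$, and then $z=0$. We have established the following.

**Theorem 4:** *There is a program (P) with $m=7$, a real matrix $A$ satisfying the standing assumptions, and $c\in\{0,1\}^n$, such that for every $\mu>0$ the points $\mu u^0,\dots,\mu u^6$ form a cycle of (2). On this cycle $w(z)<0<w^*$. As $\mu\to0$, the pairs $(z,w(z))$ on the cycle tend to a degenerate nonoptimal vertex of (D).*

**Observation 8:** The restriction on $\mu$ in Theorem 2 cannot be omitted either. Set $\mu=1$ in this example. Replace each column $a_j$ by two copies, with costs $c_j-\log t_j$ and $c_j-\log(1-t_j)$, where $0<t_j<1$. The function $F$ is unchanged, so the cycle remains.

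Every nonzero linear form in the new costs is a nonconstant analytic function of $t$. Hence the new cost vector is generic for almost all $t$.

## 7 Concluding Remarks

For a generic program and small $\mu$, the Newton iteration proposed in [8] needs no globalization. The reason lies in the homogeneous constraint $Ax=0$. It makes each step a weighted least squares fit of a constant vector, so the step stays bounded however unequal the weights become.

These results describe one particular method in exact arithmetic, and they are not a new complexity bound for linear programming. The margins $\gamma(c)$ and $\gamma_0(c)$ may be very small, and the constants $K$ may be large. Safeguarded methods need no genericity. For example, [6] gives a global linear rate for gradient regularization, and an accelerated scheme whose bound grows like $\mu^{-2/3}$, up to logarithms. By (17), full steps from a fixed nonoptimal start always need order $1/\mu$ iterations.

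We have not determined whether the cycle of Theorem 4 is attracting, or the least $m$ for which a cycle exists. It would also be useful to know whether the factor $n\kappa^2$ in Theorem 2 can be reduced.
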